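# Finite Horizon Stepsizes for the Primal-Dual Method: A Stagnation Threshold and the Failure of Hidden Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Rybin and Luo (2024) tune the stepsizes of the primal-dual method for linear programming (LP) to minimize the worst-case Euclidean distance to the solution after $T$ iterations. They state that this design problem has an exact semidefinite programming (SDP) reformulation. We show that on short horizons no real stepsize rule makes any progress in this criterion.

Let the singular values of the constraint matrix lie in $[\mu,L]$, and let $K=L/\mu$. We construct one equality-constrained instance and one starting point on which, for every fixed penalty, every nonzero sequence of at most $c_0K$ real stepsizes ends farther from the solution than it started. Here $c_0>0$ is an absolute constant. The stepsizes may be negative or chosen with full knowledge of the instance, and the order $K$ is tight.

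For penalties $\beta\ge 2/\mu$ and horizons $2\le T\le K/2$, the only optimal schedule is zero, whereas the SDP has value below one. Hence the SDP is not exact, and each of its solutions calls for non-real stepsizes. If the penalty is also scheduled in advance, the shortest horizon with a worst-case contraction becomes $\Theta(K^{2/3})$.

## 1 Introduction

An algorithm that runs under a deadline is judged by its last affordable iterate. Finite horizon optimization (Zhang et al., 2024) takes this literally: it fixes the budget $T$ and tunes the algorithm for the worst-case error at step $T$. The model example is gradient descent on quadratics, where the Chebyshev stepsizes of Young (1953) are optimal and reduce the error for every $T\ge1$.

Zhang et al. carry this program over to the primal-dual method for LP, whose update matrix is non-symmetric. They expand the product of the $T$ updates as a polynomial, optimize its coefficients by an SDP, and take the reciprocals of its roots as stepsizes. They prove an accelerated bound, and their applications and experiments use horizons of about ten steps. However, their bound has a prefactor larger than one, so it is uninformative when $T$ is much smaller than $K$. This leaves the following question.

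> How much can the best real stepsizes achieve when the budget is small compared with the condition number?

In the criterion of the design problem, the answer is that they achieve nothing. Our contributions are as follows.

- **A stagnation threshold.** On a single equality-constrained instance, for any fixed penalty, any $T\le c_0K$ real steps that are not all zero increase the distance to the solution (Theorem 1). With the default penalty $4/\mu$, a horizon $T\ge2.3K$ suffices for a contraction on every instance (Proposition 1).
- **Hidden convexity fails.** For $\beta\ge2/\mu$ and $2\le T\le K/2$, the design problem and its SDP have different values and no common solution (Theorem 2). For $\beta=4/\mu$ and $T=\lfloor K/2\rfloor\ge3$, the gap is bounded below independently of $K$.
- **Scheduling the penalty changes the exponent.** With predetermined time-varying penalties, the threshold is $\Theta(K^{2/3})$ (Theorem 3).

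These results concern the Euclidean distance of the primal-dual pair, with one stepsize shared by both updates. For predetermined schedules, the lower bounds also hold with nonnegativity constraints (Remark 1).

### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms and $e_1,e_2$ for the standard basis of $\mathbb R^2$. The letter $C$ denotes absolute constants that may change from line to line. The Chebyshev polynomial of degree $d$ is $\mathcal C_d$. For an interval $[u,w]$ with $0\le u<w$, we put
$$\widetilde{\mathcal C}_d(x)=\mathcal C_d\Big(\frac{w+u-2x}{w-u}\Big),\qquad\text{so that}\qquad \widetilde{\mathcal C}_d(0)=\cosh\big(2d\operatorname{artanh}\sqrt{u/w}\big).$$

## 2 Main Construction

### 2.1 LP Formulation and Algorithms

Consider $\min c^\top x$ subject to $Ax=b$ and $x\ge0$. We assume that $A$ has full row rank and singular values in $[\mu,L]$, where $0<\mu<L$. As in the SDP derivation and Theorem 1 of Zhang et al., we omit the constraint $x\ge0$ and assume $c\in\operatorname{range}(A^\top)$. With penalty $\beta\ge0$, the primal-dual method is
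$$
\begin{aligned}
x^t&=x^{t-1}-\eta_t\big(c+A^\top y^{t-1}+\beta A^\top(Ax^{t-1}-b)\big),\\
y^t&=y^{t-1}+\eta_t(Ax^{t-1}-b).
\end{aligned}\tag{1}
$$

Write $z=(x,y)$ and let $z^*$ be the primal-dual solution nearest to $z^0$. The SVD of $A$ splits the error $z^t-z^*$ into orthogonal planes, one for each singular value $\sigma$. After $T$ steps, the error in that plane has been multiplied by
$$
\Gamma(\sigma)=p(B(\sigma)),\qquad B(\sigma)=\begin{pmatrix}\beta\sigma^2&\sigma\\-\sigma&0\end{pmatrix},\qquad p(\lambda)=\prod_{t=1}^T(1-\eta_t\lambda).
$$
The worst-case ratio of final to initial distance is therefore $E(p)=\max_{\sigma\in[\mu,L]}\|p(B(\sigma))\|$. The design problem and its SDP reformulation are
$$
\mathrm{OPT}_T=\min_{\eta\in\mathbb R^T}E(p),\qquad \mathrm{SDP}_T=\min\{E(p):\ p\in\mathbb R[\lambda],\ \deg p\le T,\ p(0)=1\}.
$$
The first minimum ranges only over polynomials whose roots are all real. The second drops this restriction.

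### 2.2 The Hard Instance

Let $\nu$ be the probability measure on $[1,K^2]$ with density proportional to $s^{-7/2}$. Let $n=\lceil K\rceil$, and let $s_i$ and $\omega_i>0$ be the nodes and weights of the $n$-point Gauss quadrature rule for $\nu$. The nodes lie in $[1,K^2]$, and the rule is exact up to degree $2n-1$. For any $x^*,y^*\in\mathbb R^n$, set
$$
A=\mu\operatorname{diag}(\sqrt{s_i}),\quad b=Ax^*,\quad c=-A^\top y^*,\quad x^0=x^*,\quad y_i^0=y_i^*+\sqrt{\omega_i}.\tag{2}
$$
The solution is unique and $\|z^0-z^*\|=1$.

The intuition is as follows. The penalty damps only the primal error, which is initially zero. Short steps therefore expand the error at second order and damp it only at third order, and this comparison survives averaging because $\nu$ has a bounded second moment. Two or more long steps could reverse it. The tail of $\nu$ is heavy enough to make such steps harmful unless about $K$ further steps repair the damage.

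## 3 Lower Bounds for Finite Horizon Stepsize Rules

We first record the upper bound for comparison. It follows the Chebyshev argument of Zhang et al., with constants made explicit at their default penalty.

**Proposition 1 (Upper bound for long horizons).** *Let $\beta=4/\mu$. Then $\mathrm{OPT}_T\le\sqrt3/\cosh(T/(2K))$. In particular, $\mathrm{OPT}_T<1$ for $T\ge2.3K$ and $\mathrm{OPT}_T<1/2$ for $T\ge4K$.*

Our main result shows that a constant fraction of this budget yields no progress at all.

**Theorem 1 (Stagnation on one instance).** *There is an absolute constant $c_0>0$ with the following property. On the instance (2), for every $\beta\ge0$, every $T\le c_0K$ and all real $\eta_1,\dots,\eta_T$, the iteration (1) satisfies*
$$
\|z^T-z^*\|^2\ \ge\ \Big(1+c_0\min\Big\{1,\ \mu^2\sum_{t=1}^T\eta_t^2\Big\}\Big)\|z^0-z^*\|^2 .
$$

The instance does not depend on the stepsizes, the penalty or the horizon. The theorem therefore covers line searches, randomized rules, and rules that know $z^*$.

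For the minimax problem we obtain an explicit constant.

**Theorem 2 (The SDP is not exact).** *Let $\beta\ge2/\mu$ and $2\le T\le K/2$.*

1. *Every nonzero real schedule has $E(p)>1$. Thus $\mathrm{OPT}_T=1$, and $\eta=0$ is the only minimizer.*
2. *$\mathrm{SDP}_T<1$. Hence every minimizer of the SDP has a non-real root.*
3. *If $\beta=4/\mu$ and $T\ge3$, then $\mathrm{SDP}_T\le1-c_2(T/K)^4$ for an absolute constant $c_2>0$.*

Next, let step $t$ use its own penalty $\beta_t$. Then $\Gamma(\sigma)$ is an ordered product of matrices that need not commute.

**Theorem 3 (Scheduled penalties).** *There is an absolute constant $c_3>0$ such that the following hold.*

1. *If $T\le c_3K^{2/3}$, then $\max_{\sigma\in[\mu,L]}\|\Gamma(\sigma)\|>1$ for all real $(\eta_t,\beta_t)_{t\le T}$ with $\eta\ne0$.*
2. *If $T=3\lceil K^{2/3}\rceil$, there are $\eta_t>0$ and $\beta_t\ge0$ with $\max_{\sigma\in[\mu,L]}\|\Gamma(\sigma)\|<1$.*

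Part 2 asserts a strict contraction only, and the contraction we construct is small.

**Remark 1 (Nonnegativity constraints).** Fix a schedule, take $x^*>0$, and scale down the initial error. All primal iterates then stay positive, so the projection onto $x\ge0$ never acts. Hence the lower bounds in Theorems 1–3 hold for the projected method with predetermined parameters. We do not claim this for adaptive rules that activate the projection.

**Remark 2 (Discretization and experiments).** Zhang et al. impose the SDP constraints on a grid. Since $E$ is a norm on a finite-dimensional space, grid minimizers accumulate at minimizers of $\mathrm{SDP}_T$ as the grid is refined. Real-rooted polynomials with $p(0)=1$ form a closed set, so the non-real roots of Theorem 2 persist on all sufficiently fine grids.

Their experiments use a truncated SDP solver, repeated cycles and a relative KKT error, so our results do not contradict the reported speed-ups. They do show that when $K\ge20$ and $\beta=4/\mu$, no nonzero real schedule with $T=10$ solves the stated design problem.

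## 4 Proof of Main Results

### 4.1 Preliminaries

Replacing $(\sigma,\beta,\eta_t)$ by $(\sigma/\mu,\mu\beta,\mu\eta_t)$ leaves $\Gamma$ unchanged. We therefore take $\mu=1$ and write $s=\sigma^2\in[1,K^2]$ and $\delta=T/K$. Put $g_t=\beta\eta_t$, or $g_t=\beta_t\eta_t$ if the penalty varies, and define
$$
H=\sum_t|\eta_t|,\quad S=\sum_t\eta_t^2,\quad G=\sum_t|g_t|,\quad \Theta=\min\{1,H^2\}.
$$
The sums $H',S',G'$ are the same sums with the term $t=1$ omitted.

Let $(X,Y)^\top=\Gamma e_2$ and $F=X^2+Y^2$. Conjugating a step by $\operatorname{diag}(1,-1)$ replaces $\sigma$ by $-\sigma$. Hence $F$ is a polynomial in $s$ of degree at most $2T$.

For fixed $\beta$, the eigenvalues of $B$ satisfy $\lambda_++\lambda_-=\beta s$ and $\lambda_+\lambda_-=s$. They are real when $\beta^2s\ge4$, and then
$$1/\beta\le\lambda_-\le2/\beta,\qquad \beta s/2\le\lambda_+\le\beta s.$$
Write $p_\pm=p(\lambda_\pm)$. Since $(\lambda_\pm,\sigma)$ is a left eigenvector of $B$,
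$$
p_\pm=Y+\lambda_\pm X/\sigma.\tag{3}
$$
We also use the elementary bound $|p(\lambda)|\ge1-H\lambda$ for $\lambda\ge0$.

Finally, let $a_t\ge0$ be not all zero, and put $\bar a=\sum a_t^2/\sum a_t$. Since $\log(1+x)/x$ is convex, Jensen's inequality with weights proportional to $a_t$ gives
$$
\sum_t\log(1+a_tr)\ \ge\ \frac{\sum_t a_t}{\bar a}\,\log(1+\bar a r)\qquad(r>0).\tag{4}
$$

We need two classical facts.

**Proposition 2 (Growth of polynomials).** *Let $f$ be a real polynomial of degree at most $d$.*

1. *(Rivlin, 1990.) If $|f|\le1$ on $[u,w]$, then $|f(x)|\le|\widetilde{\mathcal C}_d(x)|$ and $|f'(x)|\le|\widetilde{\mathcal C}_d'(x)|$ for all $x\le u$.*
2. *(Poisson–Jensen inequality; see Ransford, 1995.) If $0<u<w$, then*
$$
\log|f(0)|\le2d\operatorname{artanh}\sqrt{u/w}+\int_u^w\log|f(x)|\,\frac{\sqrt{uw}\,dx}{\pi x\sqrt{(x-u)(w-x)}},
$$
*and the measure in this integral has total mass one.*

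### 4.2 Proof of Proposition 1

The eigenvectors $(\lambda_\pm,-\sigma)^\top$ of $B$ make an angle with cosine $2/(\beta\sigma)\le1/2$. After normalization they form a basis with condition number at most $\sqrt3$, so $\|p(B)\|\le\sqrt3\max|p_\pm|$.

As $s$ grows, $\lambda_+$ increases and $\lambda_-$ decreases. All eigenvalues thus lie in $[u,w]=[\lambda_-(K^2),\lambda_+(K^2)]$, for which $(w+u)/(w-u)=\cosh\operatorname{artanh}(1/(2K))$. The real-rooted polynomial $\widetilde{\mathcal C}_T/\widetilde{\mathcal C}_T(0)$ is at most $1/\cosh(T/(2K))$ in absolute value on this interval. ∎

### 4.3 Proof of Theorem 1

We may assume $T\ge1$, so $K\ge1/c_0$ is large. By exactness of the quadrature,
$$\|z^T-z^*\|^2=\int F\,d\nu.$$
The steps commute, so we order them with $|\eta_1|$ largest. The proof has three steps.

- **Step 1.** We bound the damping by $G'\Theta$ and compare it with the expansion $S$.
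- **Step 2.** We show that a small final error forces slow growth of $\prod_t(1+|g_t|r)$.
- **Step 3.** We deduce that $G'\Theta$ is negligible compared with $S$.

**Step 1.** The following lemma is proved in Section 4.6.

**Lemma 1.** *Allow the penalty to vary. If $s\ge1$ and $G's\le1/4$, then*
$$F(s)\ge1-8G'\Theta s^2+\tfrac12\sum_t\rho_t^2$$
*for numbers $\rho_t\ge0$ with $\rho_1=\sigma|\eta_1|$ and $\rho_t\ge\sigma(|\eta_t|-2|g_t|Hs)$.*

If $G'=0$, the lemma gives $F\ge1+S/2$ and we are done. Assume $G'>0$. We claim that
$$
F(s)\ge1-320\,G'\Theta s^2\qquad\text{for all }s\ge1.\tag{5}
$$
For $G's\le1/4$ this follows from Lemma 1. For $G's>1/4$ it suffices to show $F\ge1-80\Theta s$, which is trivial unless $80H^2s<1$. In that case $\Theta=H^2$ and $1/\beta<4Hs$. Hence $\beta^2s>5$, the eigenvalues are real, and
$$H\lambda_-\le8H^2s,\qquad \lambda_-^2/s\le64H^2s.$$
By (3) and the Cauchy–Schwarz inequality,
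$$
F\ge\frac{p_-^2}{1+\lambda_-^2/s}\ge(1-16H^2s)(1-64H^2s)\ge1-80H^2s.
$$
This proves (5).

Now suppose $G'\le1/16$ and $s\in[1,2]$. If $G\le1/8$, then $\rho_t\ge\sigma|\eta_t|(1-2Gs)\ge|\eta_t|/2$. If $G>1/8$, then $|\eta_1|>H'$, so $\rho_1^2\ge S/2$. In both cases Lemma 1 gives $F\ge1-8G'\Theta s^2+S/8$.

Since $\nu([1,2])\ge0.8$ and $\int s^2d\nu\le7$, combining this with (5) yields
$$
G'\le\tfrac1{16}\quad\Longrightarrow\quad\int(F-1)\,d\nu\ \ge\ \frac S{10}-2240\,G'\Theta.\tag{6}
$$

**Step 2.** Let $c_1\in(0,1]$ be an absolute constant chosen below. We may assume
$$
\int(F-1)\,d\nu\le c_1\min\{1,S\},\tag{7}
$$
since otherwise the theorem holds. In particular $\int F\,d\nu\le2$.

Put $s_0=\max\{2,8/\beta^2\}$. We claim that
$$
\prod_t(1+|g_t|r)\le Ce^{C\delta\sqrt r}\,r^{7/4}\qquad\text{for } s_0\le r\le K^2/4.\tag{8}
$$
The exponent $7/4$ is less than $2$, which is what will exclude two long steps. We use the next lemma, proved in Section 4.7.

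**Lemma 2.** *Let $f(x)=\prod_{t=1}^T(1-a_tx)$ with $a_t$ real. For $r>0$, $w\ge2r$, $j\in\{1,2\}$ and $0\le\gamma\le4$,*
$$
\prod_t(1+|a_t|r)^j\le Ce^{CT\sqrt{r/w}}\;r^\gamma\int_r^w|f(x)|^jx^{-\gamma-1}\,dx.
$$

Let $I=\int_{s\ge s_0}p_+^2s^{-1}\,d\nu$. By (3), $p_+^2/s\le2F+2\beta^2X^2$ for $s\ge s_0$. If $\beta<2$, this gives $I\le20$.

If $\beta\ge2$, the eigenvalues are real for all $s\ge1$, and (3) gives $|Y|\ge1-2H/\beta-2|X|/\beta$. Using $Y^2\ge2|Y|-1$ and $4|X|/\beta\le X^2/2+8/\beta^2$, we get
$$
F-1\ge X^2/2-8/\beta^2-4H/\beta.
$$
Integrate this and use (7) together with $\beta^2S\le G^2$. We obtain $\beta^2\int X^2d\nu\le16+8G+2c_1G^2$, and hence
$$I\le C(1+G+c_1G^2)\qquad(\beta\ge2).$$

Now substitute $x=\lambda_+(s)/\beta$. For $s\ge s_0$ we have $s/2\le x\le s$ and $\lambda_+-\lambda_-\ge\beta s/\sqrt2$. Since $\lambda_+'=(\beta\lambda_+-1)/(\lambda_+-\lambda_-)$, we also have $0<dx/ds\le2$. Thus $f(x)=p(\beta x)=\prod_t(1-g_tx)$ satisfies
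$$\int_{s_0}^{K^2/2}f(x)^2x^{-9/2}\,dx\le CI.$$
Lemma 2 with $j=2$, $\gamma=7/2$ and $w=K^2/2$ gives
$$
\prod_t(1+|g_t|r)^2\le C\,I\,e^{C\delta\sqrt r}\,r^{7/2}\qquad(s_0\le r\le K^2/4).
$$
For $\beta<2$ this proves (8).

For $\beta\ge2$, take $r=2$. We get $(1+G)^2\le C_*(1+G+c_1G^2)$, where $C_*\ge1$ is absolute and independent of $c_1$. Choose $c_1=1/(2C_*)$. Then $G\le2C_*$, so $I\le C$, and (8) follows again.

**Step 3.** Let $k=(H')^2/S'$. This is the effective number of steps after the first, and $1\le k\le T$. Fix a small absolute constant $\varepsilon\le10^{-5}$. We show that
$$
G'\le1/16\qquad\text{and}\qquad G'\Theta\le2\varepsilon S.\tag{9}
$$

*Case 1: $\beta k<\varepsilon$.* Here $\beta<1$. Since $\Theta\le H$ and $H'=\sqrt{kS'}$,
$$G'\Theta\le\beta (H')^2+\beta H'|\eta_1|\le2\beta kS\le2\varepsilon S.$$
To bound $G'$, consider
$$D(s)=\det\Gamma=\prod_t(1-h_ts),\qquad h_t=g_t-\eta_t^2.$$
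By (3), $D=X^2+\beta\sigma XY+Y^2$, so $|D|\le2\sigma F$. Apply Lemma 2 to $D$ with $j=1$, $\gamma=3$, $r=1$ and $w=K^2$. Since $\int F\,d\nu\le2$, it gives $\sum_t|h_t|\le C$. Therefore $S'\le C+G'$, and
$$(G')^2=\beta^2kS'\le\varepsilon^2(C+G').$$
This gives $G'\le1/16$ once $\varepsilon$ is small enough. We now fix $\varepsilon$.

*Case 2: $\beta k\ge\varepsilon$.* We claim that $kG'\le\varepsilon$. Suppose not, and take $r=\Lambda k^2/\varepsilon$ for a constant $\Lambda\ge8/\varepsilon$. Then $r\ge s_0$. Since $k\le\delta K$, we also have $r\le K^2/4$ when $\delta$ is small in terms of $\Lambda$.

Apply (4) to the numbers $|g_t|$ with $t\ge2$. Their weighted mean is $\bar a=G'/k$, so $\bar ar>\Lambda$. Also $|g_1|\ge\bar a$. Hence
$$\sum_t\log(1+|g_t|r)\ge(k+1)\log\Lambda.$$
Comparing with (8) gives
$$
\big(k-\tfrac34\big)\log\Lambda\le C+C\delta k\sqrt{\Lambda/\varepsilon}+\tfrac72\log k+\tfrac74\log(1/\varepsilon).
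$$
Divide by $k$ and use $k-3/4\ge k/4$:
$$
\tfrac14\log\Lambda\le C+C\delta\sqrt{\Lambda/\varepsilon}+\tfrac74\log(1/\varepsilon).
$$
This fails if we first choose $\Lambda$ large and then choose $c_0\ge\delta$ small. Thus $kG'\le\varepsilon$. In particular $G'\le\varepsilon$, and
$$G'\Theta\le G'H^2\le2G'(\eta_1^2+kS')\le2\varepsilon S.$$

So (9) holds in both cases, and (6) gives $\int(F-1)\,d\nu\ge S/20$. Taking also $c_0\le\min\{c_1,1/20\}$ completes the proof. ∎

### 4.4 Proof of Theorem 2

We use two lemmas, proved in Sections 4.8 and 4.9.

**Lemma 3.** *Let $\Gamma=\begin{pmatrix}P&-W\\W&Q\end{pmatrix}$ be real, and put $\Delta=1-\det\Gamma-|P-Q|$. If $\|\Gamma\|\le1$, then $\Delta\ge0$. If $\Delta>0$ and $\det\Gamma>-1$, then $\|\Gamma\|\le1-\Delta/2$.*

**Lemma 4.** *Let $f(x)=\prod_t(1-a_tx)$ have at most $T$ factors, all with $a_t>0$. Suppose $|f|\le1$ on $[u,w]$, where $w\ge4T^2u>0$. Then*
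$$\sum_ta_t\le\frac{2T^2}{w},\qquad\sum_ta_t^2\ge\frac{w}{7T^2}\Big(\sum_ta_t\Big)^3.$$

The matrix $p(B)$ is a multiple of the identity plus $\frac{p_+-p_-}{\lambda_+-\lambda_-}B$. It therefore has the form in Lemma 3, with
$$
\Delta=1-p_+p_--(\lambda_++\lambda_-)\Big|\frac{p_+-p_-}{\lambda_+-\lambda_-}\Big|.\tag{10}
$$
The quotient is read as $p'(\lambda_+)$ when the eigenvalues coincide.

**Part 1.** Suppose $\eta\ne0$ and $E(p)\le1$. Then $|p|\le1$ on $[u,w]=[\lambda_+(1),\lambda_+(K^2)]$. Since $\lambda_+(s)/s$ is nondecreasing, $w/u\ge K^2\ge4T^2$.

Negative steps contribute factors larger than one on this interval. So Lemma 4 applies to the product over the positive steps.

Fix $\lambda\in(0,u]$. Put $x_t=\eta_t\lambda$, and let $\sum^+$ denote summation over positive steps. With $\xi=\sum^+x_t$, Lemma 4 gives
$$
\xi\le\tfrac12,\qquad \textstyle\sum^+x_t^2\ge\tfrac47\xi^3.\tag{11}
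$$
In particular $p>0$ on $[0,u]$. Define $v_t=-\log(1-x_t)$ and $V=\sum_tv_t=-\log p(\lambda)$. We claim that
$$
\lambda V'-\sinh V=\sum_t(e^{v_t}-1-v_t)-(\sinh V-V)>0.\tag{12}
$$
Negative steps increase the first sum and decrease $\sinh V-V$. If there is no positive step, (12) is immediate. Otherwise it suffices to prove $R>\sinh U-U$, where
$$U=\textstyle\sum^+v_t,\qquad R=\sum^+(e^{v_t}-1-v_t).$$

For $x_t>0$ we have the expansions
$$e^{v_t}-1-v_t=\sum_{i\ge2}\frac{i-1}{i}x_t^i,\qquad v_t-x_t=\sum_{i\ge2}\frac1i x_t^i.$$
Together with (11), they give $R\ge\frac27\xi^3$ and $R\ge U-\xi$. Moreover $U\le-\log(1-\xi)\le\log2$, so
$$\sinh U-U\le U^3/5\le U/10.$$
If $R\le\sinh U-U$, then $\xi\ge0.9U$, and so $R\ge\frac27(0.9U)^3>U^3/5$. This contradiction proves (12).

Now consider
$$\psi(\lambda)=\frac{1-p(\lambda)}{\lambda(1+p(\lambda))}=\frac{\tanh(V/2)}{\lambda}.$$
Its derivative has the sign of $\lambda V'-\sinh V$, so $\psi$ is strictly increasing on $(0,u]$.

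On the other hand, $\Delta\ge0$ at $s=1$ by Lemma 3. If $\beta>2$, then $\lambda_-<\lambda_+=u$, and (10) gives
$$(\lambda_++\lambda_-)(p_--p_+)\le(\lambda_+-\lambda_-)(1-p_+p_-).$$
This rearranges to $\psi(\lambda_+)\le\psi(\lambda_-)$, a contradiction. If $\beta=2$, then $\lambda_\pm=u=1$, and (10) gives $2|p'(1)|\le1-p(1)^2$. This means $|V'|\le\sinh V$ at $\lambda=1$, which contradicts (12).

**Part 2.** Let $q(\lambda)=\lambda-\lambda^2/(\beta K^2)$. Since $B^2=\beta sB-sI$,
$$q(B)=(1-s/K^2)B+\frac{s}{\beta K^2}I.$$
The symmetric part of $B$ is positive semidefinite, so that of $q(B)$ is at least $I/(\beta K^2)$. Hence $E(1-\epsilon q)<1$ for small $\epsilon>0$. By Part 1, no polynomial with $p(0)=1$, degree at most $T$ and only real roots has $E(p)<1$.

**Part 3.** We approximate an implicit Euler step by a polynomial. Let $d=\lfloor(T+1)/2\rfloor\ge2$, $w=4K^2$ and $h=d^2/(20w)$. Put
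$$N(\lambda)=1-\mathcal C_d(1-2\lambda/w).$$
On $[0,w]$ we have $0\le N\le2\min\{1,d^2\lambda/w\}\le40\min\{1,h\lambda\}$. All derivatives of $\mathcal C_d$ at $1$ are nonnegative, and $\mathcal C_d''(1)=d^2(d^2-1)/3$. Therefore
$$-N(-1/h)=\mathcal C_d(1+40/d^2)-1\ge200.$$
Define
$$
e(\lambda)=\Big(\frac{N(\lambda)}{N(-1/h)}\Big)^2,\qquad p(\lambda)=\frac{1-e(\lambda)}{1+h\lambda}.
$$
Then $p$ is a polynomial of degree $2d-1\le T$ with $p(0)=1$. On $[0,w]$ we have $0\le e\le\min\{1,h\lambda\}^2/25$.

Write $\tau_\pm=h\lambda_\pm$, $r_\pm=\tau_\pm/(1+\tau_\pm)$ and $q_\pm=1-p_\pm$. For $\beta=4$ we have $\lambda_\pm\le w$, $\tau_+\ge13\tau_-$ and $h/4\le\tau_-\le1$. Also $r_\pm\le q_\pm\le1.04\,r_\pm$, which implies $q_+\ge q_-$. Formula (10) becomes
$$
\Delta=2\,\frac{\lambda_+q_--\lambda_-q_+}{\lambda_+-\lambda_-}-q_+q_-.
$$
Using $e(\lambda_+)\le\tau_+^2/25$, we find
$$
\frac{\lambda_+q_--\lambda_-q_+}{\lambda_+}\ge\frac{\tau_-}{1+\tau_-}-\frac{\tau_-(1+\tau_+/25)}{1+\tau_+}\ge\Big(1-\frac1{13}-\frac2{25}\Big)r_+r_-.
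$$
Hence $\Delta\ge r_+r_-/2\ge h^2/50$. Since $p_+p_-\ge0$, Lemma 3 gives $E(p)\le1-h^2/100$. Finally, $h\ge T^2/(320K^2)$. ∎

### 4.5 Proof of Theorem 3

**Part 1.** Suppose $\|\Gamma\|\le1$ for all $s\in[1,K^2]$. With $h_t=g_t-\eta_t^2$, the determinant $D(s)=\prod_t(1-h_ts)$ is bounded by one in absolute value there.

For $c_3\le1/2$, Lemma 4 applies to the factors with $h_t>0$ and gives $\sum_{h_t>0}h_t\le2\delta^2\le1/2$. Evaluating $D$ at $s=1$ gives
$$\Big(1+\sum_{h_t<0}|h_t|\Big)\Big(1-\sum_{h_t>0}h_t\Big)\le1.$$
Thus $\sum_t|h_t|\le6\delta^2$.

Expanding the product at $\sigma=0$ gives $X=-\sigma\sum_t\eta_t+O(\sigma^3)$ and $Y=1-s\sum_{i<j}\eta_i\eta_j+O(s^2)$. Hence $F'(0)=S$. Since $0\le F\le1$ on $[1,K^2]$, Proposition 2(1) and the bound $\mathcal C_d'(\cosh\theta)\le d^2\cosh(d\theta)$ give
$$S\le\frac{8T^2}{K^2-1}\cosh\big(4T\operatorname{artanh}(1/K)\big)\le C\delta^2.$$
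Therefore $G\le\sum_t|h_t|+S\le C\delta^2$. For small $c_3$ this yields $GT\le CT^3/K^2\le1/100$.

Apply Lemma 1 at $s=1$. Since $H\le\sqrt{TS}$, the triangle inequality gives
$$\Big(\sum_t\rho_t^2\Big)^{1/2}\ge\sqrt S-2GH\ge\sqrt S/2.$$
So $F(1)\ge1-8GTS+S/8$, which exceeds one unless $S=0$.

**Part 2.** The schedule damps the primal error, rotates slightly, and damps again. Let $d=\lceil K^{2/3}\rceil\ge2$. For the interval $[1,K^2]$, let
$$q(s)=\frac{\widetilde{\mathcal C}_d(s)}{\widetilde{\mathcal C}_d(0)}=\prod_{i=1}^d\Big(1-\frac s{r_i}\Big).$$
On that interval,
$$
q^2\le\frac1{\cosh^2(2d/K)}<\frac1{1+4d^2/K^2}\le\frac d{d+4}\le\frac{d-1}{d+1}.\tag{13}
$$
The $d$ steps with parameters $(\eta_t,\beta_t)=(\epsilon,1/(\epsilon r_i))$ have a product that tends uniformly to $\operatorname{diag}(q,1)$ as $\epsilon\to0$. Between two such blocks, insert $d$ steps with parameters $(\eta,0)$. The limiting product is
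$$
\begin{pmatrix}q^2\alpha&-q\alpha'\\q\alpha'&\alpha\end{pmatrix},\qquad\text{where }\alpha+\mathrm i\alpha'=(1+\mathrm i\eta\sigma)^d.
$$
Its determinant is $q^2(1+\eta^2s)^d\ge0$, and $\alpha=1-\binom d2\eta^2s+O(\eta^4)$. Hence, uniformly on $[1,K^2]$,
$$
\Delta=\tfrac d2\big[(d-1)-(d+1)q^2\big]\eta^2s+O(\eta^4).
$$
By (13), this is uniformly positive for a sufficiently small fixed $\eta>0$. By Lemma 3, the limiting product is a uniform strict contraction. The same is then true for small $\epsilon>0$. ∎

### 4.6 Proof of Lemma 1

Let $\zeta_0=e_2$, and let $\zeta_t$ be its image after $t$ steps. With $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$,
$$\zeta_t=\zeta_{t-1}-d_t,\qquad d_t=g_ts\,(\zeta_{t-1})_1e_1+\eta_t\sigma J\zeta_{t-1}.$$
Put $\theta_t=|(\zeta_t)_1|/\|\zeta_t\|$ and $\rho_t=\|d_t\|/\|\zeta_{t-1}\|$. Since $J$ is orthogonal and skew-symmetric,
$$
\|\zeta_t\|^2=\|\zeta_{t-1}\|^2\big(1-2g_ts\,\theta_{t-1}^2+\rho_t^2\big),\qquad\big|\rho_t-\sigma|\eta_t|\big|\le|g_t|s\,\theta_{t-1}.
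$$
We have $\theta_0=0$, and $2|g_t|s\le1/2$ for $t\ge2$. So no $\zeta_t$ vanishes, and $\rho_1=\sigma|\eta_1|$.

The number $\theta_t$ is the sine of the angle between the lines through $\zeta_t$ and $e_2$. The sine of the angle between the lines through $\zeta_t$ and $\zeta_{t-1}$ is at most $\rho_t$. Such sines obey the triangle inequality, so
$$\theta_t\le(1+|g_t|s)\theta_{t-1}+\sigma|\eta_t|.$$
It follows that $\theta_t\le e^{G's}\sigma H\le2\sigma H$. This gives the stated lower bound on $\rho_t$, and also $\theta_t^2\le4\Theta s$.

The numbers $\alpha_t=2|g_t|s\,\theta_{t-1}^2$ therefore have sum at most $\min\{1/2,\ 8G'\Theta s^2\}$. Consequently,
$$
F\ge\prod_t(1-\alpha_t)(1+\rho_t^2)\ge\Big(1-\sum_t\alpha_t\Big)\Big(1+\sum_t\rho_t^2\Big)\ge1-\sum_t\alpha_t+\tfrac12\sum_t\rho_t^2 .\qquad∎
$$

### 4.7 Proof of Lemma 2

By scaling, take $r=1$ and $w\ge2$. Apply Proposition 2(2) to a single factor, with the origin moved to $-1$. For $a\ge0$ it gives
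$$
\log(1+|a|)\le\frac C{\sqrt w}+\int_1^w\log|1-ax|\,\omega(x)\,dx,\qquad\omega(x)=\frac{\sqrt{2(w+1)}}{\pi(x+1)\sqrt{(x-1)(w-x)}}.
$$
For $a<0$ the same inequality is immediate, because $1-ax\ge1+|a|$ on $[1,w]$.

Sum over the factors and multiply by $j$. Jensen's inequality for the probability density $\omega$ gives
$$
j\sum_t\log(1+|a_t|)\le\frac{CT}{\sqrt w}+\log\int_1^w|f|^jx^{-\gamma-1}dx+\int_1^w\omega\log(\omega x^{\gamma+1})\,dx.
$$
It remains to bound the last integral independently of $w$. We have $\omega(x)\le Cx^{-1}\big((x-1)^{-1/2}+(w-x)^{-1/2}\big)$. Since $\log y\le10y^{1/10}$ and $\gamma\le4$, that integral is at most
$$
C\int_1^wx^{-3/5}\big((x-1)^{-11/20}+(w-x)^{-11/20}\big)\,dx\le C.\qquad∎
$$

### 4.8 Proof of Lemma 3

The matrix $\operatorname{diag}(1,-1)\Gamma$ is symmetric and has the same norm as $\Gamma$. Its eigenvalues satisfy $\ell_1+\ell_2=P-Q$ and $\ell_1\ell_2=-\det\Gamma$. Hence
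$$\Delta=\min_\pm(1\pm\ell_1)(1\pm\ell_2),$$
which proves the first assertion.

If $\Delta>0$, both eigenvalues lie in the same one of the intervals $(-\infty,-1)$, $(-1,1)$ and $(1,\infty)$. The condition $\ell_1\ell_2<1$ leaves only $(-1,1)$. Then $\Delta\le2(1-|\ell_i|)$ for $i=1,2$. ∎

### 4.9 Proof of Lemma 4

Suppose $f$ vanishes somewhere in $(0,u]$. Since $f(0)=1$, Proposition 2(1) gives
$$
1\le\int_0^u|\widetilde{\mathcal C}_T'|=\widetilde{\mathcal C}_T(0)-1\le\cosh\Big(2T\operatorname{artanh}\frac1{2T}\Big)-1\le\cosh(\log3)-1=\tfrac23,
$$
which is impossible. So $0<f\le1$ on $[0,u]$, and $|f|\le1$ on all of $[0,w]$.

Now apply Proposition 2(1) on $[0,w]$. It gives $\sum_ta_t=|f'(0)|\le2T^2/w$, and for $r>0$,
$$f(-r)\le\mathcal C_T(1+2r/w)\le e^{2T\sqrt{r/w}}.$$
Combine this with (4) at $r=3/\bar a$:
$$\frac{\sum_ta_t}{\bar a}\log4\le2T\sqrt{\frac3{\bar aw}}.$$
Squaring and using $(\log4)^2/12>1/7$ proves the second inequality. ∎

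## 5 Related Works

**Stepsize design and its limits.** The design problem, the $2\times2$ reduction and the SDP are due to Zhang et al. (2024), who build on Young (1953). For smooth convex minimization, Ma and Chen (2026), Ye and Liu (2026), and Jeong and Hong (2026) prove lower bounds for predetermined stepsizes, culminating in the optimality of the silver rate. Their hard functions are non-quadratic and depend on the schedule. The instance in Theorem 1 is linear and is fixed before the steps are chosen.

**Descent-ascent and explicit Euler steps.** The closest earlier results cover the two extreme cases of Theorem 1.

- For $\beta=0$, equal real primal and dual steps always expand the error. Shugart and Altschuler (2025) discuss this obstruction and overcome it with asymmetric negative steps or complex steps.
- For $T=1$, an explicit Euler step cannot contract a system such as $B$, whose dissipation is degenerate; see Arnold and Egger (2026).

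The third-order short-time decay behind Lemma 1 is known for the continuous flow (Achleitner et al., 2023). For $\beta>0$, sufficiently many Euler steps do contract. **Our results determine how many are needed, up to a constant factor at the default penalty, when their lengths are arbitrary.**

**Polynomial iterations for non-symmetric matrices.** Minimizing $\|p(B)\|$ subject to $p(0)=1$ is the ideal GMRES problem of Greenbaum and Trefethen (1994). Toh and Trefethen (1998) solved its monic analogue by SDP, and Opfer and Schober (1984) studied Richardson's iteration for non-symmetric matrices. GMRES itself can stagnate for many steps (Greenbaum et al., 1996), but in those examples no polynomial of low degree helps. In our setting a quadratic polynomial already contracts, and the stagnation comes from requiring real roots.

**Oracle lower bounds.** Nemirovsky (1992) and Dereziński et al. (2026) show that order $K\log(1/\epsilon)$ matrix-vector products are needed to solve a linear system to accuracy $\epsilon$. Encoding a spectral measure in a diagonal instance, as we do in (2), is a standard device in this literature. Bounds for general algorithms cannot give Theorems 1 and 2, because Theorem 2(2) exhibits a method that contracts with a constant number of products.

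## 6 Conclusion

For the primal-dual method with a fixed penalty and a shared real stepsize, the worst-case Euclidean error cannot be reduced until the horizon is of order $K=L/\mu$. For $\beta\ge2/\mu$ and $2\le T\le K/2$, the SDP is a strict relaxation of the stepsize design problem. Progress on shorter horizons requires a different criterion or a larger design space: complex stepsizes give a contraction in two steps, and scheduled penalties give one in $\Theta(K^{2/3})$ steps.

We leave two questions open. One is the sharp constant in the threshold, which lies between $1/2$ and about $2.3$ at the default penalty. The other is whether the SDP becomes exact on long horizons.
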